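# Exact Asymptotic Tradeoff Between Training and Test Regret in Multi-Stage Trials with Linear Optimal Rules and Time Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial that learns a treatment regime must serve both its own patients and future patients. We determine the best possible compromise, including its leading constant, for trials with any fixed number of binary decisions per patient. We assume a bounded outcome and optimal rules that are linear thresholds on continuous covariates. At each threshold the covariate density is regular and the treatment effect crosses zero with a positive slope. The effects have no parametric form, and the main effects may change arbitrarily over time. For $n$ patients and any weight $\lambda=o(n^{2/5})$, the local minimax value of the training regret plus $\lambda$ times the test regret is asymptotic to $\kappa F(\lambda)n^{-2/3}$. The number $\kappa$ is a sum over stages. The function $F$ is explicit and is the same for every such problem: it is the least action of a radial Kepler orbit. An optimal design perturbs the estimated thresholds uniformly at random and takes one outcome weighted gradient step per patient. Without time trends, this design remains asymptotically optimal when $\lambda\to\infty$ in the stated range, and is within a factor of two of optimal otherwise. No design has worst-case test regret $o(n^{-4/5})$, so the range of $\lambda$ reaches the order at which the tradeoff ends.

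**Keywords:** Contextual bandit, dynamic treatment regime, local asymptotic minimax, outcome weighted learning, van Trees inequality

## 1. Introduction

An individualized treatment rule selects a treatment from the characteristics of a patient. Chronic diseases call for a sequence of such rules, known as a dynamic treatment regime (Murphy, 2003; Robins, 2004). Regression methods estimate a regime by modeling the outcome. Classification methods, such as outcome weighted learning (OWL; Zhao et al., 2012, 2015), model only the rule. The latter are attractive when there are several stages, since maximizing over later treatments rarely leaves a simple outcome model for earlier ones.

The data usually come from trials with fixed randomization probabilities (Murphy, 2005), whose participants gain nothing from the accumulating evidence. Gao, Liu and Zeng (2022) proposed the sequentially rule-adaptive trial (SRAT), which follows the current OWL estimate with high probability. For one stage, they bounded the regret of the participants (training regret) and that of the final rule (test regret). Their two upper bounds move in opposite directions as exploration increases, and meet near $n^{-1/6}$. Upper bounds cannot show how much of this conflict is unavoidable or which design resolves it best. They also left online multi-stage trials open.

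Weighing present against future patients goes back to Anscombe (1963) and Colton (1963). Without covariates, Bubeck et al. (2009) and Qin and Russo (2024) studied the conflict between cumulative and simple regret. With covariates, Krishnamurthy et al. (2023) showed that instance-dependent simple regret can be incompatible with minimax cumulative regret. Simchi-Levi and Wang (2023) and Ma et al. (2026) found, up to constant factors, the tradeoff between regret and inferential precision.

Other work obtains fast rates from an outcome model. Linear rewards permit logarithmic cumulative regret under a margin condition (Goldenshluger and Zeevi, 2013), and Hu and Kallus (2020) treated regimes with linear rewards and transitions. Semiparametric bandits retain a linear treatment effect but allow an arbitrary time-varying baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025). Their bounds are of order $\sqrt n$ up to logarithms, or logarithmic under a gap. Such baselines matter clinically, because time trends are a standard objection to adaptive randomization (Villar et al., 2018).

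Two further lines are close to our method. Tie-breaker designs randomize near a given cutoff to balance benefit against information (Owen and Varian, 2020). Gradina (2026) used the van Trees inequality to find a sharp $\sqrt n$ regret constant in a scalar quadratic control problem, where one initial probe is optimal. To our knowledge, the published literature contains no exact frontier between training and test regret for learning treatment rules from continuous covariates.

We obtain this frontier for any fixed number of stages. Like Gao et al., we suppose that the class of rules contains the optimal one. We add regularity at the decision boundary, so our rates do not apply under their assumptions alone. The problem then separates into three parts. The assignment probability should be a linear ramp across the estimated boundary. The width of the ramp along the boundary solves a finite-dimensional convex problem. Its width over time is proportional to the speed of a body moving radially under gravity. The result is exact throughout when time trends are allowed. Without trends, it is exact for all training regrets strictly between the orders $n^{-2/3}$ and $n^{-2/5}$.

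The main difficulty is the lower bound. A design may compare patients treated at different times, and may use early treatments to steer patients toward later boundaries. Moreover, our time trends are fixed before the trial and cannot react to the assignments. We apply the van Trees argument (Gill and Levit, 1995) in a direction that depends on the observed data. This shows that a trend of vanishing size already limits the information to that supplied by concurrent comparisons.

Section 2 gives the setting and the design, and Section 3 states the results. Section 4 describes the pilot estimates and the relation to existing methods. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Methodology

### 2.1 Regimes, Regrets and Assumptions

Patients $i=1,\dots,n$ are treated one after another. Each receives treatments $A_1,\dots,A_K\in\{-1,1\}$ and then has an outcome $R$. We omit the patient index when possible. The history before decision $k$ is $S_k=(W_k,X_k)$. Here $X_k\in\mathbb R$ is a designated continuous tailoring variable, and the vector $W_k$ contains $(S_{k-1},A_{k-1})$ and all other covariates. Let $Z_k=\psi_k(W_k)\in\mathbb R^{d_k}$ be known features, and write $z=\psi_k(w)$. The linear regime with parameter $\theta=(\theta_1,\dots,\theta_K)$ assigns $\operatorname{sign}(X_k-\theta_k^TZ_k)$.

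Let $Q_{iK}(S_K,A_K)$ be the conditional mean outcome of patient $i$. For $k<K$, let
$$Q_{ik}(S_k,A_k)=\mathbb E\big[\max_aQ_{i,k+1}(S_{k+1},a)\mid S_k,A_k\big].$$

**Assumption 1 (Sampling)** *Given all earlier observations, $S_k$ is drawn from a kernel that depends only on the patient's own $(S_{k-1},A_{k-1})$ and is common to all patients. The outcome $R_i\in[-1,1]$ is drawn from a kernel $P_i(\cdot\mid S_K,A_K)$ fixed before the trial. Moreover,*
$$Q_{ik}(S_k,A_k)=m_{ik}(S_k)+A_k\tau_k(S_k),$$
*where the treatment effect $\tau_k$ does not depend on $i$.*

The main effects $m_{ik}$ need no smoothness in the history or in time.

**Assumption 2 (Covariates)** *The first coordinate of $Z_k$ is 1, and $\|Z_k\|\le L$. Given $W_k=w$, the variable $X_k$ has a density $f_k(x\mid w)\le L$ that is $L$-Lipschitz in $x$.*

**Assumption 3 (Linear optimal rules)** *There are vectors $\theta_k$ and measurable slopes $g_k$ with $0<\underline g\le g_k\le\bar g$ such that, for $u=x-\theta_k^Tz$,*
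$$\operatorname{sign}(u)\,\tau_k(w,x)\ge\min(|u|,1)/L,\qquad|\tau_k(w,x)-g_k(w)u|\le Lu^2.$$

The second condition holds, for example, if the effect has a bounded second derivative in $x$. Enlarging $L$ weakens these assumptions. We take $L\ge\max(6\bar g,2/\underline g)/u_0$, where $u_0=\min\{1,1/(8K\bar g)\}$.

Put $\ell(u,a)=|u|-au$. By telescoping the $Q$-functions (Murphy, 2003), the expected outcome of a patient treated in any manner falls short of the optimum by
$$\sum_{k=1}^K\mathbb E\,\ell(\tau_k(S_k),A_k).\tag{1}$$
We call (1) the regret. It does not involve the main effects.

A *design* is any nonanticipating, possibly randomized, assignment procedure together with a final regime. Neither has to be linear. The training regret $\mathrm{Reg}_{\rm tr}$ is the average of (1) over all $n$ participants, including any pilot. The test regret $\mathrm{Reg}_{\rm te}$ is the expected regret of the final regime. Thus $n(\mathrm{Reg}_{\rm tr}+\lambda\mathrm{Reg}_{\rm te})$ is the total loss when $\lambda n$ patients follow the trial.

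For the local minimax problem, fix the covariate kernels, the slopes and a center $\theta^0$. Let $\mathcal E_n$ consist of all sequences $(P_1,\dots,P_n)$ that satisfy Assumptions 1–3 with $\max_k\|\theta_k-\theta_k^0\|\le n^{-1/4}$. Let $\mathcal E_n^{\rm iid}$ be the subclass with $P_1=\dots=P_n$.

Let $P_k^0$ be the law of $W_k$ under the regime $\theta^0$, and define
$$f_k^0(w)=f_k(z^T\theta_k^0\mid w),\qquad d\nu_k=g_kf_k^0\,dP_k^0,\qquad H_k=\int zz^Td\nu_k.$$

**Assumption 4 (Nondegenerate boundaries)** *Each $H_k$ is positive definite.*

All these objects, as well as $K$ and $L$, stay fixed as $n\to\infty$.

### 2.2 Where and When to Randomize

Two deterministic problems govern the design. The first distributes randomization along a boundary. We drop the index $k$ and put $M(\omega)=\int\omega g\,zz^Td\nu$ for functions $\omega\ge0$ of $w$.

**Lemma 1** *The concave function*
$$V\mapsto2\operatorname{tr}(H^{1/2}V)-\Big(\int g^2\|V^Tz\|^4d\nu\Big)^{1/2}\tag{2}$$
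*has a unique maximizer $V\in\mathbb R^{d\times d}$. Let $\Gamma$ be the maximum, $\omega=g\|V^Tz\|^2/\Gamma$ and $M=M(\omega)$. Then $\omega$ is bounded away from zero and infinity, and*
$$\int\omega^2d\nu=1,\qquad MV=H^{1/2},\qquad\Gamma=\operatorname{tr}(H^{1/2}V)=\operatorname{tr}(HM^{-1}).$$
*Moreover, $\Gamma$ is the minimum of $\operatorname{tr}\{HM(\omega')^{-1}\}$ over $\omega'\ge0$ with $\int\omega'^2d\nu=1$.*

Define
$$\kappa_k=\tfrac12(3\Gamma_k^2)^{1/3},\qquad\kappa=\sum_{k=1}^K\kappa_k,\qquad h_k=\Big(\frac{9\Gamma_k}{8n}\Big)^{1/3},$$
so that
$$\frac23h_k^2=\frac{3\Gamma_k}{4nh_k}=\kappa_kn^{-2/3}.\tag{3}$$

The second problem distributes randomization over time. For $\lambda\ge0$, let
$$F(\lambda)=\min_\rho\left\{\int_0^1\Big(\frac{\dot\rho(t)^2}2+\frac1{\rho(t)}\Big)dt+\frac\lambda{\rho(1)}\right\},\tag{4}$$
where $\rho$ is absolutely continuous, $\rho(0)=0$ and $\rho>0$ on $(0,1]$. One may read $\rho$ as the accumulated information and $\dot\rho$ as the current width of the randomization band. At the minimizer $\rho_\lambda$, denote the integral by $F_{\rm tr}(\lambda)$ and $1/\rho_\lambda(1)$ by $F_{\rm te}(\lambda)$.

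The integral in (4) is the action of the radial Kepler problem, whose solutions are classical (see Gordon, 1977).

**Lemma 2** *The minimizer is unique, and $\rho_3(t)=(9t^2/2)^{1/3}$. For $\lambda<3$, let $\Psi(\phi)=\phi-\sin\phi$ on $[0,\pi]$. For $\lambda>3$, let $\Psi(\phi)=\sinh\phi-\phi$ on $[0,\infty)$. In either case there is an $\eta>0$ with $\lambda=\Psi'(\eta)\Psi''(\eta)/\Psi(\eta)$, and*
$$\rho_\lambda\Big(\frac{\Psi(\phi)}{\Psi(\eta)}\Big)=\frac{\Psi'(\phi)}{\Psi(\eta)^{2/3}}\quad(0\le\phi\le\eta),\qquad F_{\rm tr}=\frac{3\eta+\Psi''(\eta)}{2\Psi(\eta)^{1/3}},\qquad F_{\rm te}=\frac{\Psi(\eta)^{2/3}}{\Psi'(\eta)}.$$
*In particular, $F_{\rm tr}(0)=\frac32\pi^{2/3}$ and $F_{\rm te}(0)=\frac12\pi^{2/3}$. As $\lambda\to\infty$, $F_{\rm tr}\sim\frac12\lambda^{2/3}$ and $F_{\rm te}\sim\lambda^{-1/3}$.*

### 2.3 A Multi-Stage Rule-Adaptive Trial

The design uses only $n$, $\lambda$, $L$ and the class of linear regimes. We write $\|e\|_H^2=e^THe$.

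**Algorithm 1: Rule-adaptive trial with perturbed thresholds**

1. Assign every treatment by a fair coin for $n_0=2\lceil n^{1/4}\rceil$ patients. Compute the estimates $\tilde\theta_k,\hat g_k,\hat H_k,\hat M_k,\hat\omega_k,\hat h_k$ of Section 4.
2. Label the remaining patients $i=i_*+1,\dots,n_*$, where $i_*=\lceil\log n\rceil$ and $n_*=n-n_0+i_*$. Set
$$\hat\theta_{i_*,k}=\tilde\theta_k,\qquad\varrho_{ik}=n\hat h_k\rho_\lambda(i/n),\qquad s_{ik}=\varrho_{ik}-\varrho_{i-1,k}.$$
3. At stage $k$ of patient $i$, draw $U_{ik}$ uniformly from $[-1,1]$ and assign
$$A_{ik}=\operatorname{sign}\{X_{ik}-\hat\theta_{i-1,k}^TZ_{ik}-s_{ik}\hat\omega_k(W_{ik})U_{ik}\}.$$
Its conditional mean $a_{ik}$ is $(X_{ik}-\hat\theta_{i-1,k}^TZ_{ik})/\{s_{ik}\hat\omega_k(W_{ik})\}$, clipped to $[-1,1]$.
4. After observing $R_i$, update every stage by
$$\hat\theta_{ik}=\Pi_k\Big\{\hat\theta_{i-1,k}-\frac3{4\varrho_{ik}}\hat M_k^{-1}\xi_{ik}\Big\},\qquad\xi_{ik}=\hat g_k(W_{ik})Z_{ik}(A_{ik}-a_{ik})R_i.$$
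Here $\Pi_k$ is the projection, in the norm $\|\cdot\|_{\hat H_k}$, onto the ball of radius $1/\log n$ about $\tilde\theta_k$ in that norm.
5. Report the linear regime $\hat\theta_{n_*}$.

## 3. Theoretical Results

Throughout this section, Assumptions 1–4 hold and $0\le\lambda=\lambda_n=o(n^{2/5})$.

### 3.1 Performance Guarantee for the Training and Test Sets

**Theorem 3** *Uniformly over $\mathcal E_n$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\rm tr}\le(1+o(1))\,\kappa F_{\rm tr}(\lambda)\,n^{-2/3},\qquad\mathrm{Reg}_{\rm te}\le(1+o(1))\,\kappa F_{\rm te}(\lambda)\,n^{-2/3}.$$

**Remark 4** *The stages contribute additively, and only through the law of histories under the optimal regime. Taking $\omega'\propto1/g_k$ in Lemma 1 gives $\Gamma_k^2\le d_k^2\int(f_k^0/g_k)\,dP_k^0$. No product of inverse propensities over stages enters the leading term. The $o(1)$ terms are not claimed to be uniform in $K$ or $d_k$.*

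### 3.2 Lower Bounds for All Designs

**Theorem 5** *Every sequence of designs satisfies*
$$\sup_{\mathcal E_n}\,(\mathrm{Reg}_{\rm tr}+\lambda\,\mathrm{Reg}_{\rm te})\ge(1-o(1))\,\kappa F(\lambda)\,n^{-2/3}.$$
*This remains true if outcomes are binary and the conditional mean outcomes of any two patients differ by $O(n^{-1/7})$ uniformly.*

**Remark 6** *The proof allows the design to know the covariate kernels, and to know the treatment effects up to $\theta$. Algorithm 1 matches the bound without this knowledge.*

The next result concerns identically distributed patients, the sampling model of Gao et al. (2022).

**Theorem 7** *Every sequence of designs satisfies*
$$\sup_{\mathcal E_n^{\rm iid}}\,(\mathrm{Reg}_{\rm tr}+\lambda\,\mathrm{Reg}_{\rm te})\ge\big(\tfrac12-o(1)\big)\,\kappa F(\lambda)\,n^{-2/3}.$$
*If $\lambda_n\to\infty$, the factor $\frac12$ can be replaced by $1$.*

### 3.3 Tradeoff Between Training and Test Regrets

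**Corollary 8**

*(a) The minimax value of $\mathrm{Reg}_{\rm tr}+\lambda\mathrm{Reg}_{\rm te}$ over $\mathcal E_n$ is asymptotic to $\kappa F(\lambda)n^{-2/3}$. In particular, the minimax cumulative regret $n\,\mathrm{Reg}_{\rm tr}$ is asymptotic to*
$$\frac34\sum_{k=1}^K(3\pi^2\Gamma_k^2\,n)^{1/3}.$$

*(b) Fix $\lambda>0$. A design whose training regret over $\mathcal E_n$ is at most $(1+o(1))\kappa F_{\rm tr}(\lambda)n^{-2/3}$ has worst-case test regret at least $(1-o(1))\kappa F_{\rm te}(\lambda)n^{-2/3}$.*

*(c) Let $n^{2/3}\Delta_n\to\infty$ and $n^{2/5}\Delta_n\to0$. Over either $\mathcal E_n$ or $\mathcal E_n^{\rm iid}$, the minimax test regret among designs with worst-case training regret at most $\Delta_n$ is asymptotic to*
$$\frac{\kappa^{3/2}}{n\sqrt{2\Delta_n}}.$$

After division by $\kappa n^{-2/3}$, the frontier over $\mathcal E_n$ is therefore the single curve $(F_{\rm tr},F_{\rm te})$, whatever the stages, dimensions, slopes and covariate laws. It starts at $(3.22,1.07)$ for $\lambda=0$ and passes through $(3.63,0.61)$ for $\lambda=3$. Accepting 13% more regret in the trial thus lowers the regret of future patients by more than 43%.

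**Example 1** *Let $K=1$, with no covariate other than $X_1$. Let $f$ be the density and $g$ the slope at the threshold. Then $\Gamma=\sqrt{f/g}$, and the minimax cumulative regret over $\mathcal E_n$ is asymptotic to $\frac34(3\pi^2fn/g)^{1/3}$.*

As $\Delta_n$ approaches the order $n^{-2/5}$, the test regret in (c) approaches the order $n^{-4/5}$. Further exploration cannot improve that order. This is the analogue of the optimal rate for smoothed maximum score estimation (Horowitz, 1993).

**Proposition 9** *There is a $c>0$ such that, for large $n$, every design has $\sup_{\mathcal E_n^{\rm iid}}\mathrm{Reg}_{\rm te}\ge cn^{-4/5}$.*

## 4. Implementation

On the first half of the pilot, let $\tilde\theta$ maximize over $\theta'$ the average of
$$2^KR_i\prod_k\mathbb 1\{A_{ik}=\operatorname{sign}(X_{ik}-Z_{ik}^T\theta_k')\}.$$
On the second half, put $\tilde u_{ik}=X_{ik}-Z_{ik}^T\tilde\theta_k$ and $\varepsilon=1/\log n$, and define
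$$Y_{ik}=\frac{\mathbb 1(|\tilde u_{ik}|\le\varepsilon)}{2\varepsilon}\prod_{k'\ne k}2\,\mathbb 1(A_{ik'}=\operatorname{sign}\tilde u_{ik'}),\qquad Y'_{ik}=\frac2\varepsilon\,Y_{ik}R_iA_{ik}\operatorname{sign}\tilde u_{ik}.$$

Let $j=\lceil\log\log n\rceil$. Partition the space of $W_k$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^{\dim W_k}$ and the remaining set. On each part, let $\hat g_k$ be $\sum Y'_{ik}/\sum Y_{ik}$ clipped to $[1/L,L]$, where the sums run over patients in that part. Set $\hat g_k=1$ if the denominator is zero.

Let $\hat\nu_k$ put mass $2Y_{ik}\hat g_k(W_{ik})/n_0$ at each $W_{ik}$. The remaining estimates come from applying Section 2.2 to $(\hat\nu_k,\hat g_k)$. If some $\hat H_k$ is singular, follow $\tilde\theta$ for the rest of the trial and report it.

**Lemma 10** *Under Assumptions 1–4, there is a deterministic $\delta_n\to0$ with the following property. For large $n$ and every element of $\mathcal E_n$, with probability at least $1-n^{-2}$, all $k$ satisfy*
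$$\|\tilde\theta_k-\theta_k\|^2\le n^{-1/9},\qquad\int|\hat g_k-g_k|\,d\nu_k+\|\hat H_k-H_k\|+\|\hat V_k-V_k\|\le\delta_n.$$

The update in Algorithm 1 is a form of OWL. If $p=(1+Aa)/2$ is the probability of the observed treatment, then $(A-a)R=(1-a^2)RA/(2p)$. This is the inverse probability weighted outcome multiplied by an Epanechnikov kernel in the distance to the boundary. The update is therefore a gradient step for a smoothed classification loss, as in Horowitz (1992). It also uses the action centering of Greenewald et al. (2017).

The shape of the ramp matters. For a mean assignment $a(u)$ at signed distance $u$ from the boundary, the cost is proportional to $\int\ell(u,a(u))\,du$ and the information to $\int(1-a(u)^2)\,du$. The ratio of the first integral to the square of the second is $3/16$ for the ramp. It is $\pi/16$ for a probit curve, $\pi^2/48$ for the logistic curve of Boltzmann exploration, and $1/4$ for a fair coin within a band.

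## 5. Discussion

For linear optimal rules with regular boundaries, the conflict between participants and future patients is unavoidable. When time trends are possible, one number and one curve describe it to first order.

One case is not settled exactly. For identically distributed patients and bounded $\lambda$, we determine the minimax value only within a factor of two. There the movement of the estimated boundary creates valid comparisons across time, which Algorithm 1 does not use.

Our constant is a worst case over outcomes in $[-1,1]$, and a design that learns a stable main effect may do better when the noise is smaller. The results are asymptotic, and the pilot was chosen for ease of proof. We have not studied finite-sample performance or delayed outcomes.

## Appendix A. Preliminaries

Constants $C$ may depend on the fixed objects of Section 2.1, but not on $n$, $\lambda$, the design or the element of $\mathcal E_n$. Put
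$$\gamma=(1+\lambda)^{1/3},\qquad h=\gamma n^{-1/3}=o(n^{-1/5}).$$

**Lemma 11** *The following hold for every element of $\mathcal E_n$.*

*(a) Given $W_k=w$, the treatment $\operatorname{sign}(X_k-\theta_k^Tz-y)$ with $|y|\le1$ has stage regret $g_kf_k^0y^2+O(|y|^3+n^{-1/4}y^2)$. For all $y$, this regret is nondecreasing as $y$ moves away from zero.*

*(b) If a patient is treated with regret $r$, the law of $W_k$ is within $C(\sqrt r+n^{-1/4})$ of $P_k^0$ in total variation.*

**Proof** The regret in (a) is the integral of $2|\tau_k|f_k$ over $u$ between $0$ and $y$. On that interval, $|\tau_k|f_k=g_kf_k^0|u|+O(u^2+n^{-1/4}|u|)$.

For (b), Assumptions 2 and 3 give $\mathbb P(|\tau_k|\le D\mid W_k)\le CD$ for all $D>0$. Hence $\mathbb P(A_k\ne\operatorname{sign}\tau_k)\le\inf_D(CD+r/D)\le C\sqrt r$. The rules $\theta_k$ and $\theta_k^0$ disagree with probability $O(n^{-1/4})$. Couple the patient with one who follows $\theta^0$, up to their first different treatment. ■

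**Lemma 12** *Let $a\in[-1,1]$. If $|u-u'|\le D$ and $0<\epsilon\le1$, then*
$$\ell(u,a)\le(1+\epsilon)\ell(u',a)+2D\,\mathbb 1(|u'|\le D/\epsilon).\tag{5}$$
*For $y>0$, let $\varphi(y,u)=(y-|u|)_+^2/(2y)$. Then $\varphi(y,\cdot)$ is 1-Lipschitz with integral $y^2/3$, and*
$$\ell(u,a)\ge\tfrac y2(1-a^2)-\varphi(y,u).\tag{6}$$

**Proof** The function $\ell(\cdot,a)$ is nonnegative, 2-Lipschitz and positively homogeneous. If $|u'|>D/\epsilon$, then $0<u/u'<1+\epsilon$. These facts give (5).

The concave function $a\mapsto\frac y2(1-a^2)-\ell(u,a)$ is maximized at $u/y$ clipped to $[-1,1]$, where it equals $\varphi(y,u)$. This gives (6). The stated properties of $\varphi$ follow by direct calculation. ■

**Proof of Lemma 1** Since $H$ is positive definite, $(\int g^2\|V^Tz\|^4d\nu)^{1/4}$ is a strictly convex norm of $V$. Its square $N$ is strictly convex and grows quadratically. So (2) has a unique maximizer, which is nonzero.

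With $\omega=g\|V^Tz\|^2/N$, the first-order condition is $M(\omega)V=H^{1/2}$. Thus $V$ is invertible, and
$$N=\operatorname{tr}(V^TMV)=\operatorname{tr}(H^{1/2}V)=\operatorname{tr}(HM^{-1}).$$
It follows that $\Gamma=N$. The bounds on $\omega$ follow from $1\le\|z\|\le L$. For any admissible $\omega'$, two applications of the Cauchy–Schwarz inequality give
$$\Gamma^2\le\operatorname{tr}\{HM(\omega')^{-1}\}\operatorname{tr}\{V^TM(\omega')V\}\le\operatorname{tr}\{HM(\omega')^{-1}\}\,\Gamma.\qquad■$$

**Proof of Lemma 2** The ratio $\Psi'\Psi''/\Psi$ tends to 3 at zero. It vanishes at $\pi$ in the first case and tends to infinity in the second, so $\eta$ exists.

Both cases satisfy $\Psi'''\Psi'-\Psi''^2=-\Psi'$. Differentiation then shows that the stated path obeys $\ddot\rho=-\rho^{-2}$ and $\dot\rho(1)=\lambda\rho(1)^{-2}$. The same is true of $\rho_3$. Hence
$$\dot\rho(t)=\int_t^1\rho^{-2}+\lambda\rho(1)^{-2},\tag{7}$$
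and $\rho$ is increasing and concave. Integrating (7) gives $\rho(t)^3\ge t^2/2$ and $\rho(1)^3\ge\frac12+\lambda$. Substituting these bounds back gives
$$\dot\rho(t)\le C(t^{-1/3}+\gamma).\tag{8}$$

By (7) and Fubini's theorem, $\int\dot\rho\dot q=\int q\rho^{-2}+\lambda q(1)\rho(1)^{-2}$ whenever $q(0)=0$ and $\dot q\in L^2$. The functional in (4) is strictly convex, so $\rho$ is its unique minimizer. Taking $q=\rho$ gives $\int\dot\rho^2=\int\rho^{-1}+\lambda/\rho(1)$. Therefore
$$F(\lambda)=2\Big\{\int_0^1\frac{dt}\rho+\frac\lambda{\rho(1)}\Big\}-\frac12\int_0^1\dot\rho^2dt,\qquad F\asymp F_{\rm tr}\asymp\gamma^2,\qquad F_{\rm te}\asymp\gamma^{-1}.\tag{9}$$
Finally, $\int\rho^{-1}=\eta\Psi(\eta)^{-1/3}$ and $\lambda/\rho(1)=\Psi''(\eta)\Psi(\eta)^{-1/3}$. These give the formulas. The two special cases correspond to $\eta=\pi$ and $\eta\to\infty$. ■

## Appendix B. Proof of Lemma 10

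The pilot patients are independent, and the events that a trajectory agrees with a linear regime form a VC class. By symmetrization, Sauer's lemma and the bounded differences inequality, the pilot criterion is uniformly within $C\sqrt{\log n/n_0}$ of its mean with probability at least $1-n^{-3}$. By (1), that mean is a constant minus the regret. So $\tilde\theta$ has regret $O(n^{-1/8}\sqrt{\log n})$.

Shrink $\tilde\theta_k-\theta_k$ to a vector $e$ of length $\min(\|\tilde\theta_k-\theta_k\|,c)$, where $c$ is a small constant. By Lemma 11, the regret at stage $k$ is at least $e^TH_ke-C\|e\|^2(c+o(1))$. Assumption 4 now gives the first claim.

Condition on this event and drop $k$. Let $d\nu^\circ=f^0dP^0$. Following $\tilde\theta$ at later stages changes the contrast at the present stage by $O(n^{-1/9})$, by Lemma 11(a). Integrate over $|\tilde u|\le\varepsilon$ and use Lemma 11(b). This shows that the measures $\mathbb E[Y_i\mathbb 1(W_i\in\cdot)]$ and $\mathbb E[Y'_i\mathbb 1(W_i\in\cdot)]$ are within $o(1)$ of $\nu^\circ$ and $\nu$, respectively, in total variation.

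The number of parts and the bounds on $Y_i,Y_i'$ are at most powers of $\log n$. By Hoeffding's inequality, the following holds with probability at least $1-n^{-3}$. For each part $c$ and each monomial $q(z)$ of degree at most four, the averages of $Y_iq(Z_i)\mathbb 1(W_i\in c)$ and $Y_i'\mathbb 1(W_i\in c)$ are within $n^{-1/9}$ of their means.

Write $\bar Y_c,\bar Y'_c$ for these averages with $q=1$. Since $\nu(c)/\nu^\circ(c)\in[1/L,L]$ whenever $\nu^\circ(c)>0$, the value $\hat g_c$ on part $c$ satisfies
$$|\hat g_c\,\nu^\circ(c)-\nu(c)|\le|\bar Y'_c-\nu(c)|+2L|\bar Y_c-\nu^\circ(c)|.$$
The right side sums to $o(1)$. The partitions are nested and generate the Borel sets, so martingale convergence gives $\int|\hat g-g|\,d\nu^\circ=o(1)$.

The monomial bounds now give $\int q\,d\hat\nu\to\int q\,d\nu$ and $\int\hat g^2q\,d\hat\nu\to\int g^2q\,d\nu$. Hence $\hat H\to H$, and the estimated version of (2) converges locally uniformly. Concavity and uniqueness of the maximizer give $\hat V\to V$. All bounds are uniform over $\mathcal E_n$, because $g$ and $\nu$ are fixed. ■

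## Appendix C. Proof of Theorem 3

Condition on a pilot that satisfies Lemma 10. Then $\hat M_k\to M_k$ and $\hat h_k/h_k\to1$. The functions $\hat\omega_k$ are bounded and converge to $\omega_k$ in $L^1(\nu_k)$. The projection ball contains $\theta_k$. Every $o(1)$ below is uniform in $i$, the past and $\mathcal E_n$.

Put $q_i=s_{ik}/\varrho_{ik}$, which does not depend on $k$. Concavity of $\rho$ and (8) give, for $i>i_*$,
$$q_i\le1/i,\qquad\varrho_{ik}\le C(i^{2/3}+ih),\qquad s_{ik}=o(1),\qquad s_{ik}^4\varrho_{ik}\le C(i^{-2/3}+nh^5)=o(1).\tag{10}$$

Let $\mathbb E_{i-1}$ denote expectation given the past. Write $e_k=\hat\theta_{i-1,k}-\theta_k$ and $\bar e=\sum_k\|e_k\|$, so $\bar e=o(1)$ by the projection. The threshold at stage $k$ is displaced by $e_k^TZ_{ik}+s_{ik}\hat\omega_kU_{ik}$. By Lemma 11, the conditional law of $W_{ik}$ is within $o(1)$ of $P_k^0$, and the conditional regret of patient $i$ is
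$$(1+o(1))\sum_k\big(\|e_k\|_{\hat H_k}^2+s_{ik}^2/3\big).\tag{11}$$

Fix $k$ and omit it. By Lemma 11(a), the expected regret at later stages, given the present history and treatment, is $O(\bar e^2+s_i^2)$. Centering the treatment removes the main effect, so
$$\mathbb E_{i-1}[(A_i-a_i)R_i\mid S_i]=(1-a_i^2)\{\tau(S_i)+O(\bar e^2+s_i^2)\}.$$

Put $\hat u=X_i-\hat\theta_{i-1}^TZ_i$. Given $W_i$, the factor $1-a_i^2$ is an even function of $\hat u$. It is supported on $|\hat u|\le s_i\hat\omega$ and has integral $\frac43s_i\hat\omega$. On that support, $\tau=g\hat u+g\,e^TZ_i+O(\bar e^2+s_i^2)$. By symmetry and the Lipschitz property of the density, the term $g\hat u$ contributes $O(s_i^3)$. Integrating over $W_i$ and using (10), we obtain
$$\mathbb E_{i-1}\hat M^{-1}\xi_i=\tfrac43s_i\big\{e+o(1)(\bar e+\varrho_i^{-1/2})\big\}.$$
Since $R_i^2\le1$, we also have
$$\mathbb E_{i-1}\|\hat M^{-1}\xi_i\|_{\hat H}^2\le\tfrac43s_i\Big\{\int\omega g\,\|M^{-1}z\|_H^2\,d\nu+o(1)\Big\}=\tfrac43s_i\{\Gamma+o(1)\}.$$

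Let $v_{ik}=\mathbb E\|\hat\theta_{ik}-\theta_k\|_{\hat H_k}^2$. Projection does not increase the error, so
$$v_{ik}\le(1-2q_i)v_{i-1,k}+q_i\frac{3\Gamma_k}{4\varrho_{ik}}+o(1)\,q_i\Big(\sum_{k'}v_{i-1,k'}+\frac1{\varrho_{ik}}\Big).$$

Fix $\epsilon\in(0,1)$. We show by induction that, for large $n$, $v_{ik}\le(1+\epsilon)\,3\Gamma_k/(4\varrho_{ik})$ for all $i$ and $k$. At $i=i_*$ this follows from Lemma 10 and $\varrho_{i_*,k}=O(\log n)$. For the induction step, use $\varrho_{i-1,k}=(1-q_i)\varrho_{ik}$ and $1-2q_i\le(1-q_i)^2$ to get
$$v_{ik}\le\frac{3\Gamma_k}{4\varrho_{ik}}\{(1+\epsilon)(1-q_i)+q_i+o(1)q_i\}\le(1+\epsilon)\frac{3\Gamma_k}{4\varrho_{ik}}.$$

Jensen's inequality gives $n^{-1}\sum_is_{ik}^2\le\hat h_k^2\int\dot\rho^2$. Monotonicity gives $n^{-1}\sum_i\rho((i-1)/n)^{-1}\le\int\rho^{-1}$. Summing (11) and using (3), the main trial contributes at most $(1+\epsilon+o(1))\kappa F_{\rm tr}n^{-2/3}$ to the training regret.

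The regret of the final regime is (11) without the terms $s_{ik}^2$. Since $\rho(n_*/n)\ge(n_*/n)\rho(1)$, its expectation is at most $(1+\epsilon+o(1))\kappa F_{\rm te}n^{-2/3}$.

The pilot adds $O(n^{-3/4})$ to the training regret. The failure event of Lemma 10 adds $O(n^{-2})$ to each regret. Both are negligible by (9), and $\epsilon$ is arbitrary. ■

## Appendix D. Proof of Theorem 5

Put
$$\Lambda=\log n,\qquad\sigma=(nh)^{-1/2},\qquad\zeta=\Lambda^{-3},\qquad B=\lceil\Lambda^3\rceil.$$
Then $\sigma\le n^{-1/3}\le h$ and $(1+\lambda)\sigma^2=h^2$. Split the patients into blocks $I_b=(i_{b-1},i_b]$, where $i_b=\lfloor bn/B\rfloor$.

**Step 1: A prior on $\mathcal E_n$.** At stage $k$, put $u^0=x-z^T\theta_k^0$ and call $\{|u^0|\le u_0\}$ the strip. Partition the range of $(z,g_k)$ into sets of diameter at most $\zeta$, and $[-u_0,u_0]$ into intervals of length at most $\zeta h$. The products of these sets divide the strip into cells $c$, and we may take their number to be at most $\Lambda^C/h$.

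Choose a representative of each set and each interval. This gives values $z_c,g_c,u_c^0$ and $\omega_c=g_c\|V_k^Tz_c\|^2/\Gamma_k$ for each cell. In a term concerning patient $i$, the letter $b$ denotes the block of $i$, and $c$ denotes the cell containing $S_{ik}$. Terms involving $c$ are zero off the strip.

The density $t\mapsto D^{-1}\cos^2(\pi t/2D)$ on $[-D,D]$ vanishes at its endpoints and has Fisher information $\pi^2/D^2$. Draw the coordinates of $\vartheta_k=\theta_k-\theta_k^0$ from it with $D=\Lambda\sigma$. Draw the coordinates of vectors $\beta_{kbc}\in\mathbb R^{d_k}$ from it with $D=n^{-1/7}$. All draws are independent and precede the trial. Define
$$\tau_k=\begin{cases}g_k(u^0-\vartheta_k^Tz)&\text{on the strip},\\ g_ku_0\operatorname{sign}(u^0)&\text{off the strip},\end{cases}\qquad N_{kb}=|\tau_k|-|\tau_k^0|+g_k\beta_{kbc}^Tz,$$
where $\tau_k^0$ corresponds to $\vartheta_k=0$. Put $\bar N_{kb}(w)=\int N_{kb}(w,x)f_k(x\mid w)\,dx$. Let $R_i\in\{-1,1\}$ have conditional mean
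$$\mu_i=\sum_k\big\{N_{kb}(S_{ik})-\bar N_{kb}(W_{ik})-\ell(\tau_k(S_{ik}),A_{ik})\big\}.\tag{12}$$

Write $\mathcal L_i=\sum_k\ell(\tau_k(S_{ik}),A_{ik})$. Then $\mu_i=-\mathcal L_i+O(n^{-1/7})$, and the choice of $u_0$ gives $|\mu_i|\le\frac12$ for large $n$. By backward induction, $Q_{ik}$ is the sum of the first $k$ terms of (12). The treatment effects are therefore the $\tau_k$.

On the strip, $\tau_k=g_ku$. Off the strip, $|u|\ge u_0/2$, so $|\tau_k-g_ku|\le6\bar gu^2/u_0$ and $\operatorname{sign}(u)\tau_k\ge\underline gu_0$. Thus the prior is supported on $\mathcal E_n$, and it has the additional properties stated in the theorem.

From now on, expectations include the prior. Let $r_i=\mathbb E\mathcal L_i$, and regard the final regime as the treatment of patient $n+1$. It suffices to bound the Bayes risk
$$\mathcal R=n^{-1}\sum_{i\le n}r_i+\lambda r_{n+1}$$
from below. By (9), we may assume $\mathcal R\le Ch^2$.

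**Step 2: Estimation and exploration.** Let $\mathcal G_i$ be generated by the first $i$ patients and the random seed of the design. Given $\mathcal G_{i-1}$, the histories and treatments of patient $i$ are independent of the parameters. Let $T_i$ be the largest total variation distance, over $k$, between the conditional law of $W_{ik}$ and $P_k^0$. Lemma 11(b) and Jensen's inequality give
$$\mathbb ET_i\le C(\sqrt{r_i}+n^{-1/4}),\qquad n^{-1}\sum_{i\le n}\mathbb ET_i=O(n^{-1/5}).\tag{13}$$

Put $\bar\vartheta_{ik}=\mathbb E(\vartheta_k\mid\mathcal G_i)$ and $v_k(i)=\mathbb E\|\vartheta_k-\bar\vartheta_{ik}\|_{H_k}^2$. The sequence $v_k(i)$ is nonincreasing and is $O(\Lambda^2\sigma^2)$. Let $\bar\tau_{ik}$ be the effect at $S_{ik}$ with parameter $\bar\vartheta_{i-1,k}$. Since $\tau_k$ is affine in $\vartheta_k$,
$$\mathbb E\ell(\tau_k,A_{ik})=\mathbb E\ell(\tau_k,\operatorname{sign}\bar\tau_{ik})+\mathbb E\ell(\bar\tau_{ik},A_{ik}).$$
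Applying Lemma 11(a) to the first term gives
$$r_i=\sum_k\{v_k(i-1)+\mathbb E\ell(\bar\tau_{ik},A_{ik})\}+O\{\Lambda^2\sigma^2(n^{-1/4}+\mathbb ET_i)\}.\tag{14}$$
By (13), the absolute errors average to $o(\sigma^2)$ over $i\le n$. Also,
$$r_{n+1}\ge\sum_kv_k(n)-o(\sigma^2).\tag{15}$$
Indeed, this follows from (13) and (14) if $r_{n+1}\le h$, and from $v_k(n)=o(h)$ otherwise.

**Step 3: Average assignments.** Fix a stage and omit $k$ in Steps 3–5. Put $\mathcal F_b=\mathcal G_{i_{b-1}}$. With the convention $0/0=0$, define
$$\alpha_{bc}=\frac{\mathbb E[\sum_{i\in I_b}A_i\mathbb 1(S_i\in c)\mid\mathcal F_b]}{\mathbb E[\sum_{i\in I_b}\mathbb 1(S_i\in c)\mid\mathcal F_b]}\in[-1,1],\qquad u_{bc}=u_c^0-z_c^T\,\mathbb E(\vartheta\mid\mathcal F_b).$$
Both are $\mathcal F_b$-measurable. Since $A_i^2=1$ and $\ell$ is affine in its second argument, the definition of $\alpha_{bc}$ gives
$$\mathcal C_b:=\sum_{i\in I_b}\mathbb E[g_c\ell(u_{bc},A_i)]=\sum_{i\in I_b}\mathbb E[g_c\ell(u_{bc},\alpha_{bc})],$$
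$$\mathcal J_b:=\sum_{i\in I_b}\mathbb E[g_c\omega_c(A_i-\alpha_{bc})^2]=\sum_{i\in I_b}\mathbb E[g_c\omega_c(1-\alpha_{bc}^2)].$$

On the strip, $u_{bc}$ differs from $u^0-\bar\vartheta_{i-1}^TZ_i$ by at most
$$D_i=C(\|\bar\vartheta_{i-1}-\bar\vartheta_{i_{b-1}}\|+\Lambda\zeta h),$$
which is $\mathcal G_{i-1}$-measurable. The posterior means form a martingale, so orthogonality of its increments gives
$$n^{-1}\sum_i\mathbb ED_i^2\le C(\Lambda^2\sigma^2/B+\Lambda^2\zeta^2h^2)=O(h^2/\Lambda).$$
Apply (5) with $\epsilon=\Lambda^{-1/2}$. By the density bound, its last term has expectation at most $C\Lambda^{1/2}\mathbb ED_i^2$. Since $g_c/g=1+O(\zeta)$,
$$\frac1n\sum_b\mathcal C_b\le\frac{1+o(1)}n\sum_{i\le n}\mathbb E\ell(\bar\tau_i,A_i)+o(h^2)=O(h^2).\tag{16}$$

**Step 4: The cost of information.** Take deterministic numbers $0<y_b\le C\Lambda h$. Given the parameters, $\mathcal G_{i-1}$ and $W_i$, the variable $u_{bc}$ equals $u^0$ minus a constant of size $O(\Lambda h)$, up to an error of at most $\zeta h$. By Lemma 12, the conditional expectation of $g_c\varphi(y_b\omega_c,u_{bc})$ is at most
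$$gf^0\omega^2y_b^2/3+O(\Lambda^2\zeta h^2+\Lambda^3h^3).$$
Integrate over $W_i$, using (13) and $\int\omega^2d\nu=1$. Then (6), with $y=y_b\omega_c$, yields
$$\frac1n\sum_b\mathcal C_b\ge\frac1n\sum_b\Big(\frac{y_b\mathcal J_b}2-\frac{|I_b|\,y_b^2}3\Big)-o(h^2).\tag{17}$$

**Step 5: A data-dependent van Trees inequality.** We prove that, uniformly in $b'$,
$$(1+o(1))\,v(i_{b'})\ge\frac\Gamma{\sum_{b\le b'}\mathcal J_b+Cnh\Lambda^{-3/2}}.\tag{18}$$

Let $\mathsf q$ be the prior density. The parameters and the data up to $i_{b'}$ have joint density $\mathsf p=\mathsf q\prod_{i\le i_{b'}}(1+R_i\mu_i)$. The reference measure is Lebesgue measure times the law of the data when outcomes are fair coins. For fixed data, $\mathsf p$ is continuously differentiable in the parameters and vanishes on the boundary of their range. Define
$$\mathcal D=V^T\Big(\nabla_\vartheta+\sum_{b\le b'}\sum_c\alpha_{bc}\nabla_{\beta_{bc}}\Big).$$

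Integrate by parts in the parameters with the data held fixed. Neither $\alpha_{bc}$ nor $\bar\vartheta_{i_{b'}}-\vartheta$ then depends on $\beta$, so the $\beta$-derivatives contribute zero. Hence
$$\mathbb E\big[(\bar\vartheta_{i_{b'}}-\vartheta)^TH^{1/2}\,\mathcal D\log\mathsf p\big]=\operatorname{tr}(H^{1/2}V)=\Gamma.$$
By the Cauchy–Schwarz inequality, $\Gamma^2\le v(i_{b'})\,\mathbb E\|\mathcal D\log\mathsf p\|^2$.

Differentiating (12) gives
$$\mathcal D\log\mathsf p=-\sum_{i\le i_{b'}}\frac{R_i-\mu_i}{1-\mu_i^2}(A_i-\alpha_{bc})\,gV^TZ_i+\sum_{i\le i_{b'}}\frac{R_i-\mu_i}{1-\mu_i^2}\,\chi_i+\mathcal D\log\mathsf q,$$
where
$$\chi_i=gV^TZ_i\int_{\rm strip}(\operatorname{sign}u-\alpha_{bc})f(x\mid W_i)\,dx.$$
In this integral, $c$ is the cell of $(W_i,x)$. Both sums are martingales given the parameters, because $\alpha_{bc}$ is determined before block $b$. We bound the three terms in turn.

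*First term.* We have $g^2\|V^Tz\|^2=\Gamma g\omega$ and $(1-\mu_i^2)^{-1}\le1+\mathcal L_i+O(n^{-1/7})$. So the second moment is at most $(1+o(1))\Gamma\sum_{b\le b'}\mathcal J_b+Cnh^2$.

*Second term.* Note that $\ell(u,\alpha)=|u|\,|\operatorname{sign}u-\alpha|$. Splitting the integral at $|u|=D$ and optimizing over $D$ gives
$$\|\chi_i\|^2\le C\int_{\rm strip}\ell(u,\alpha_{bc})f(x\mid W_i)\,dx.$$
Apply (5) with $\epsilon=1$ and $|u-u_{bc}|\le C\Lambda h$. By (16), the second moment is at most $C(\sum_b\mathcal C_b+n\Lambda^2h^2)=O(n\Lambda^2h^2)$.

*Third term.* The score for $\vartheta$ has second moment $O(nh/\Lambda^2)$. Within block $b$, the scores for the $\beta_{bc}$ are centered, mutually independent and independent of $\mathcal F_b$. Their weighted sum over all blocks therefore has second moment at most $\Lambda^Cn^{2/7}/h\le\Lambda^Cn^{-1/21}\,nh$.

The last two terms together thus have second moment $O(nh/\Lambda^2)$. The inequality $\|x+y\|^2\le(1+\Lambda^{-1/2})\|x\|^2+(1+\Lambda^{1/2})\|y\|^2$ now gives (18).

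**Step 6: Combining the bounds.** Let $\rho=\rho_\lambda$, and put
$$\rho_b=\rho(b/B),\qquad p_b=B^{-1}+\lambda\mathbb 1(b=B),\qquad s_b=\sum_{b'\ge b}p_{b'}\rho_{b'}^{-2}.$$
The lower bounds on $\rho$ stated after (7) give $s_b\le s_1\le C(\Lambda+\gamma)$. By (14)–(16) and the monotonicity of $v_k$,
$$(1+o(1))\,\mathcal R\ge\sum_k\sum_b\{n^{-1}\mathcal C_{kb}+p_bv_k(i_b)\}-o(h^2).$$

Write $j_{kb}=3\mathcal J_{kb}/(4nh_k)$. By (3) and (17) with $y_b=h_ks_b$,
$$\frac1n\sum_b\mathcal C_{kb}\ge\kappa_kn^{-2/3}\sum_b\Big(s_bj_{kb}-\frac{s_b^2}{2B}\Big)-o(h^2).$$
By (3), (18) and the inequality $1/x\ge2/\rho_b-x/\rho_b^2$,
$$(1+o(1))\sum_bp_bv_k(i_b)\ge\kappa_kn^{-2/3}\Big(2\sum_b\frac{p_b}{\rho_b}-\sum_bs_bj_{kb}-C\gamma\Lambda^{-3/2}s_1\Big).$$
When these are added, the unknown $j_{kb}$ cancel. Moreover, $\gamma\Lambda^{-3/2}s_1=o(\gamma^2)$.

Monotonicity of $\rho$ gives
$$\sum_bp_b/\rho_b\ge\int_0^1\rho^{-1}+\lambda/\rho(1)-CB^{-1/3}.$$
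By (7), $s_b\le\dot\rho((b-1)/B)$ for $b\ge2$. Since $\dot\rho$ decreases,
$$B^{-1}\sum_bs_b^2\le\int_0^1\dot\rho^2+s_1^2/B=\int_0^1\dot\rho^2+o(\gamma^2).$$
Identity (9) now gives $(1+o(1))\mathcal R\ge\kappa F(\lambda)n^{-2/3}-o(h^2)$. Since $F(\lambda)n^{-2/3}\asymp h^2$, the theorem follows. ■

## Appendix E. Proof of Theorem 7

Use the prior of Appendix D with a single block, so that it is supported on $\mathcal E_n^{\rm iid}$. Again assume $\mathcal R\le Ch^2$. Steps 1 and 2 are unchanged.

Fix $t\in(0,1]$. Repeat Steps 3–5 with the single set $I_1=\{i:i\le tn\}$, and let $\mathcal F_1$ be generated by $(\vartheta_1,\dots,\vartheta_K)$. Now $|u_{1c}-u|\le C\Lambda\zeta h$, so (5) replaces (16) by
$$n^{-1}\mathcal C_{k1}\le(1+o(1))\,n^{-1}\sum_{i\le tn}\mathbb E\ell(\tau_k,A_{ik})+o(h^2).$$
The weights $\alpha_{1c}$ are functions of $\vartheta$ alone. They multiply only $\beta$-derivatives, so the integration by parts remains valid. They are independent of $\beta$ and fixed given the parameters, so the second-moment bounds also remain valid. Thus (17) and (18) hold.

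Define
$$G_n(t)=\frac1{\kappa nh^2}\sum_{i\le tn}r_i,\qquad\mathsf v_n(t)=\frac1{\kappa\sigma^2}\sum_kv_k(\lfloor tn\rfloor),\qquad j=\sum_k\frac{\kappa_k}\kappa\,\frac{3\mathcal J_{k1}}{4nh_k\gamma}.$$
Fix $y>0$. Apply (17) with width $h_k\gamma/(ty)$, and apply (18) together with $1/x\ge2y-y^2x$. This gives
$$G_n(t)\ge\frac j{ty}-\frac1{2ty^2}-o(1),\qquad(1+o(1))\,\mathsf v_n(t)\ge2y-y^2j-o(1).$$

It suffices to prove the theorem along subsequences on which $\lambda_n\to\lambda_\infty\in[0,\infty]$ and $G_n\to G$ pointwise. Such subsequences exist by Helly's theorem, since the $G_n$ are monotone and uniformly bounded. Eliminating $j$ gives $\liminf\mathsf v_n(t)\ge\frac32y-tG(t)y^3$. Optimizing over $y$ yields
$$\liminf\mathsf v_n(t)\ge\{2tG(t)\}^{-1/2}.\tag{19}$$
Also, by (15),
$$\frac{\mathcal R}{\kappa h^2}\ge G_n(1)+\frac{\lambda_n}{1+\lambda_n}\mathsf v_n(1)-o(1).\tag{20}$$

Suppose first that $\lambda_\infty=\infty$. The lower limit in (20) is at least $G(1)+\{2G(1)\}^{-1/2}\ge\frac32$. Since $F(\lambda)\sim\frac32\gamma^2$, this is the bound with factor one.

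Suppose now that $\lambda_\infty<\infty$. By (14) and the monotonicity of $v_k$, for $t'<t$,
$$G_n(t)-G_n(t')\ge(t-t')\,\mathsf v_n(t)/(1+\lambda_n)-o(1).$$
Hence (19) gives $G'(t)\ge(1+\lambda_\infty)^{-1}\{2tG(t)\}^{-1/2}$ almost everywhere. Integrating the derivative of the monotone function $G^{3/2}$ shows that
$$x:=(1+\lambda_\infty)^{2/3}G(1)\ge x_0:=(9/2)^{1/3}.$$
By (19) and (20),
$$\liminf n^{2/3}\mathcal R/\kappa\ge x+\lambda_\infty(2x)^{-1/2}.$$

Finally, put $c=\sqrt{x/x_0}\ge1$ and insert the path $c\rho_0$ in (4). This gives
$$F(\lambda_n)\le c^2F_{\rm tr}(0)+\lambda_nF_{\rm te}(0)/c\le2\{x+\lambda_n(2x)^{-1/2}\}.$$
The last step uses $F_{\rm tr}(0)\le2x_0$ and $F_{\rm te}(0)\le2(2x_0)^{-1/2}$. Each of these is equivalent to $\pi^2\le32/3$. ■

## Appendix F. Proofs of Corollary 8 and Proposition 9

**Proof of Corollary 8** Parts (a) and (b) follow from Theorems 3 and 5, since $F=F_{\rm tr}+\lambda F_{\rm te}$.

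For (c), take $\lambda_n=n(2\Delta_n/\kappa)^{3/2}$, which tends to infinity and is $o(n^{2/5})$. By Theorem 7 and Lemma 2, any design within the budget satisfies
$$\Delta_n+\lambda_n\sup\mathrm{Reg}_{\rm te}\ge(3-o(1))\Delta_n.$$
So its worst-case test regret is at least $(1-o(1))\,2\Delta_n/\lambda_n$, which is the stated value. Conversely, fix $\epsilon\in(0,1)$. Algorithm 1 with weight $(1-\epsilon)\lambda_n$ meets the budget for large $n$. Its test regret is at most $(1-\epsilon)^{-1/3}+o(1)$ times the stated value. ■

**Proof of Proposition 9** Take $\delta=n^{-2/5}$ and the effects $\tau_k^0$ of Appendix D. Consider two laws for a binary outcome, with means
$$\mu=-\sum_k\ell(\tau_k^0,A_k),\qquad\mu'=\mu-A_1g_1\delta\,\mathbb 1(|u^0|\le\sqrt\delta),$$
where $u^0$ refers to stage 1. Under the second law the optimal first threshold is shifted by $\delta$, so $u=u^0-\delta$.

The new effect equals $g_1u$ for $|u^0|\le\sqrt\delta$. On the rest of the strip it equals $g_1u^0$, which differs from $g_1u$ by $g_1\delta\le2\bar gu^2$ and has absolute value at least $\underline g|u|/2$. Off the strip, the check in Step 1 applies. Thus both laws belong to $\mathcal E_n^{\rm iid}$ for large $n$.

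For any design, the chain rule bounds the Kullback–Leibler divergence between the two trials by $Cn\delta^{5/2}=C$. The two optimal treatments disagree on $0<u^0<\delta$. The two regrets of any regime therefore sum to at least
$$\mathbb E\big[2g_1\min(u^0,\delta-u^0)\,\mathbb 1(0<u^0<\delta)\big]\ge c\delta^2,$$
by Assumption 4. Two laws with divergence at most $C$ have overlap $\int\min(dP,dP')\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Hence one of the two test regrets is at least $ce^{-C}\delta^2/4$. ■
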